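# The Number of Constraints in Strong Linearizations of Binary Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compact linearization replaces the standard inequalities for binary products by few equations, possibly at the price of additional variables. We determine how far this exchange can go without a loss of strength. For the quadratic assignment problem of order $q$, consider linearizations of size at most $N\ge q^{10}$ that imply the standard inequalities up to a factor $\lambda$. Their minimum number of constraints, variable bounds not counted, is $\Theta(q^2+q^3\log q/(\lambda\log N))$. In particular, the $\Theta(q^3)$ equations of Frieze and Yadegar are optimal among all polynomial-size linearizations that are as strong as the standard one. For arbitrary linear equations in $n$ binary variables whose solutions have at most $s$ ones, we construct a polynomial-size linearization with $O(ns\log n)$ constraints that loses only a factor $1+\varepsilon$. This number is optimal, including the logarithm.

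## 1 Introduction

A common way to solve a binary quadratic problem (BQP) is to rewrite it as a mixed-integer linear program. The usual rewriting goes back to Fortet (1960) and Glover and Woolsey (1974). It represents a product $x_ix_j$ by a continuous variable $y_{ij}$ subject to

$$y_{ij}\ge 0,\qquad y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1. \tag{1}$$

This *standard linearization* spends three constraints and a bound on each product, and much work has gone into spending fewer. Summing some of its inequalities keeps the model correct but may weaken its relaxation (Glover and Woolsey 1973; Punnen and Kaur 2024). The method of Glover (1975) needs only linearly many constraints and can be tuned to attain the standard bound at the root node (Adams et al. 2004; Hansen and Meyer 2009). It models one fixed objective function, however, and not the individual products.

Another approach exploits linear equations. Let $P$ be a set of pairs of distinct indices in $[n]=\{1,\dots,n\}$, and consider a BQP of the form

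$$\begin{aligned}
\min\;& c^Tx+d^Ty\\
\text{s.t. }& \textstyle\sum_{i\in A_k}a_i^kx_i=b^k &&\text{for all } k\in K\\
& Cx+Dy\ge f\\
& y_{ij}=x_ix_j &&\text{for all } \{i,j\}\in P\\
& x\in\{0,1\}^n.
\end{aligned}\tag{2}$$

The *compact linearization* of Liberti (2007) and Mallach (2016, 2017) multiplies the linear equations by variables, as in the technique of Adams and Sherali (1986), and keeps only the bounds from (1). Mallach (2017) proved it correct for all equations with positive coefficients. He also proved that it implies (1) for assignment constraints, and in a special case with right-hand side two. These cases cover the models of Frieze and Yadegar (1983) for the quadratic assignment problem and of Fischer and Helmberg (2013) for the quadratic traveling salesman problem. For general equations there is no such guarantee, and the extension to inequalities (Mallach 2018) again gives one only in special cases.

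This leaves two questions. Can a linearization be both compact and strong for general equations? And where the compact linearization is strong, could other auxiliary variables achieve the same with far fewer constraints?

To answer them, we admit arbitrary auxiliary variables. Let $X$ be the set of binary *solutions* of the linear equations in (2). We identify a solution with its support $S\subseteq[n]$. A *linearization* consists of a polyhedron $L$ in variables $z$, which include $x$ with the bounds $0\le x\le 1$, and of an affine function $y_{ij}(z)$ for each pair in $P$. We require that the binary vectors $x$ occurring in $L$ are exactly those in $X$, and that $y_{ij}=x_ix_j$ at each point of $L$ with binary $x$. The functions $y_{ij}$ can then be substituted into any objective and any side constraints.

The polyhedron $L$ is given by variable bounds and by $m$ *constraints*, each an equation or an inequality with real coefficients. As in the work on compact linearization, bounds do not count as constraints. The *size* of $L$ is the number of its variables plus $m$. For $\lambda\ge1$, we call $L$ *$\lambda$-tight* if all its points satisfy

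$$y_{ij}\ge 0,\qquad y_{ij}\le \lambda x_i,\qquad y_{ij}\le \lambda x_j,\qquad y_{ij}\ge x_i+x_j-\lambda \tag{3}$$

for all pairs in $P$. Thus 1-tight means that (1) is implied. We write $m(\lambda,N)$ for the least number of constraints of a $\lambda$-tight linearization of size at most $N$. In asymptotic statements, $n$ is assumed to be sufficiently large.

In this paper, we determine $m(\lambda,N)$ up to a constant factor in the following cases, where all products are present and $N\ge n^5$.

| Problem | $m(\lambda,N)$ | Range |
|---|---|---|
| Quadratic assignment of order $q$ | $\Theta\big(q^2+\frac{q^3\log q}{\lambda\log N}\big)$ | $\lambda\ge1$ (Theorem 13) |
| One equation $\sum_i x_i=s$ | $\Theta\big(\frac{ns\log^2 n}{\lambda\log N}\big)$ | $\lambda\ge1+\varepsilon$, with $s,\lambda,N$ as in Theorem 14 |
| No equations | $\Theta\big(n+\frac{n^2}{\log N}\big)$ | $\lambda=1$ (Theorem 17) |

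The upper bound in the second row holds for every system of equations whose solutions have at most $s$ ones (Theorem 11). For such systems we also obtain 1-tight linearizations of polynomial size with $O(ns^{2+\varepsilon}\log n)$ constraints (Theorem 12). For disjoint assignment constraints, we show that compact linearization is optimal up to a logarithmic factor for every set $P$ (Theorem 16).

We are not aware of earlier lower bounds in this model. The theory of extended formulations (Yannakakis 1991) counts bounds and treats equations as free, so it does not measure what compact linearization saves. Conforti et al. (2020) and Walter (2024) study numbers of auxiliary variables. Our proofs start from Farkas certificates, as that of Yannakakis does, and bound the dimension of their span. Sect. 2 contains the general lower bounds, Sect. 3 the constructions, and Sect. 4 combines the two.

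## 2 Lower Bounds

Let $L$ be a linearization with $m$ constraints and size at most $N$. Using one further non-negative variable per inequality, we write
$$L=\{z \mid Ez=g,\ \underline z\le z\le\overline z\},$$
where $E$ has $m$ rows and at most $N$ columns. A *slack* is a function $z_h-\underline z_h$ or $\overline z_h-z_h$ that belongs to a finite bound. There are at most $2N$ slacks, and $x_i$ and $1-x_i$ are among them.

For each $S\in X$, fix one point of $L$ whose $x$-part is $S$, and let $\sigma(S)$ be the value of the slack $\sigma$ at that point. We say that $\sigma$ *forces* the indices in
$$F(\sigma)=\{j\in[n] \mid j\in S \text{ for all } S\in X \text{ with } \sigma(S)>0\}.$$
We will use three elementary facts.

**Certificates.** Suppose an affine function is non-negative on $L$ and vanishes at some point of $L$. By Farkas' lemma, it agrees on $\{Ez=g\}$ with $\sum_\sigma u(\sigma)\sigma$ for some vector $u\ge0$. No constant term occurs, because the function has a zero in $L$. We call $u$ a *certificate* of the function.

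**Relations.** A *relation* is an affine function that vanishes on $\{Ez=g\}$. Its linear part lies in the row space of $E$. For an affine function $\varphi$, let $\varphi[\sigma]$ be its coefficient at the variable of $\sigma$, with the sign reversed if $\sigma$ belongs to an upper bound. For any set $\Sigma$ of slacks, the vectors $\varphi[\Sigma]=(\varphi[\sigma])_{\sigma\in\Sigma}$ of all relations then span a space of dimension at most $m$.

Call the two slacks of one variable *opposite*. For slacks $\tau$ and $\sigma$, the number $\tau[\sigma]$ is $1$ if they are equal, $-1$ if they are opposite, and $0$ otherwise. Opposite slacks have a constant sum. So if $\sigma$ is positive at one solution, and $\sigma$ and $\tau$ both vanish at another, then they are not opposite.

**Light sets.** For $0<p<1$, put
$$\theta=\left\lceil \frac{\log(4N)}{\log(1/p)}\right\rceil. \tag{4}$$
A random subset $R$ of a set $J\subseteq[n]$ is *$p$-spread* if $\Pr[T\subseteq R]\le p^{|T|}$ for all $T\subseteq J$. We call $R$ *light* if each slack with $F(\sigma)\cap J\subseteq R$ has $|F(\sigma)\cap J|\le\theta$. A $p$-spread set fails to be light with probability at most $2Np^{\theta+1}<1/2$.

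The idea of the lower bound is as follows. At a typical solution, each positive slack forces few indices. Many independent certificates are therefore needed to tie all the products of $x_i$ to $x_i$. Moreover, the certificates for different $i$ can be separated, so that their dimensions add up.

Call $i$ and $j$ *partners* if $\{i,j\}\in P$. Fix a set $I\subseteq[n]$, and for each $i\in I$ a set $J_i$ of partners and a number $r_i\ge0$. Let $X_i=\{S\in X\mid S\cap I=\{i\}\}$. We need two conditions.

**Condition 1.** *Some solution $S_0$ is disjoint from $I$.*

**Condition 2.** *For each $i\in I$, there is a random solution $S\in X_i$ such that $S\cap J_i$ is $p$-spread and has at least $r_i$ elements with probability at least $1/2$.*

For the next two lemmas, assume Condition 1, and assume that $0\le y_{ij}\le\lambda x_i$ holds on $L$ for all $i\in I$ and $j\in J_i$. Both $y_{ij}$ and $\lambda x_i-y_{ij}$ vanish at $S_0$. Let $u_{ij}$ and $v_{ij}$ be any certificates of these two functions. Evaluating them at the solutions shows that
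$$u_{ij}(\sigma)>0\ \Rightarrow\ i,j\in F(\sigma),\qquad\qquad v_{ij}(\sigma)>0\ \Rightarrow\ i\in F(\sigma). \tag{5}$$
Let $\Sigma_i$ consist of the slacks other than $x_i$ that force $i$ and are positive at some solution in $X_i$. Let $w_{ij}$ be the restriction of $u_{ij}+v_{ij}$ to $\Sigma_i$, and put
$$\delta_i=\dim\operatorname{span}\{w_{ij}\mid j\in J_i\}.$$

**Lemma 3.** *We have $m\ge\sum_{i\in I}\delta_i$.*

*Proof.* Each $\sigma\in\Sigma_i$ has $F(\sigma)\cap I=\{i\}$. Hence the sets $\Sigma_i$ are disjoint, and their union $\Sigma$ contains no $x_i$ with $i\in I$. The function
$$\varphi_{ij}=\sum_\tau\big(u_{ij}(\tau)+v_{ij}(\tau)\big)\tau-\lambda x_i$$
is a relation. By (5), every slack occurring in it forces $i$. Such a slack vanishes at $S_0$, as do all members of $\Sigma$, so it is not opposite to any of them. It can belong to $\Sigma$ only if it belongs to $\Sigma_i$.

Thus $\varphi_{ij}[\Sigma]$ equals $w_{ij}$ on $\Sigma_i$ and is zero elsewhere. These vectors span a space of dimension $\sum_i\delta_i$, which is therefore at most $m$. ∎

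**Lemma 4.** *Let $i\in I$ and $J\subseteq J_i$. Suppose that, for some random solution $S\in X_i$, the set $S\cap J$ is $p$-spread and has at least $r$ elements with probability at least $1/2$. Let $\xi=\sum_{j\in J_i}\beta_jw_{ij}$ with all $\beta_j\ge0$. If $\xi\ge w_{ij}$ for all $j\in J$, then*
$$r\le\lambda\theta\sum_{j\in J_i}\beta_j.$$

*Proof.* Choose an outcome $S$ for which $R=S\cap J$ is light and $|R|\ge r$. Then
$$r\le\sum_{j\in R}y_{ij}(S)=\sum_\sigma\sigma(S)\sum_{j\in R}u_{ij}(\sigma).$$
In a non-zero term, $\sigma$ is positive at $S$ and forces both $i$ and $j$. Since $p<1$, some solution in $X_i$ misses $j$. Hence $\sigma\ne x_i$, and so $\sigma\in\Sigma_i$ and $u_{ij}(\sigma)\le\xi(\sigma)$.

Since $\sigma(S)>0$, we also have $F(\sigma)\cap J\subseteq R$. As $R$ is light, each $\sigma$ contributes for at most $\theta$ indices $j$. It follows that
$$r\le\theta\sum_{\sigma\in\Sigma_i}\xi(\sigma)\sigma(S).$$
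Finally, $u_{ij}+v_{ij}$ is a certificate of $\lambda x_i$. Therefore $\sum_{\sigma\in\Sigma_i}w_{ij}(\sigma)\sigma(S)\le\lambda$ for every $j\in J_i$, which gives the claim. ∎

**Theorem 5.** *If Conditions 1 and 2 are satisfied and $0\le y_{ij}\le\lambda x_i$ holds on $L$ for all $i\in I$ and $j\in J_i$, then*
$$m\ge\sum_{i\in I}\left\lceil\frac{r_i}{\lambda\theta}\right\rceil.$$

*Proof.* Fix $i\in I$. Among the vectors $w_{ij}$, choose a basis of their span with the largest absolute determinant, that is, a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). By Cramer's rule, each $w_{ij}$ is a combination of this basis with coefficients in $[-1,1]$. The basis vectors are non-negative, so their sum $\xi$ satisfies $\xi\ge w_{ij}$ for all $j\in J_i$. Lemma 4 gives $r_i\le\lambda\theta\delta_i$. Since $\delta_i$ is an integer, Lemma 3 completes the proof. ∎

Theorem 5 concerns the upper estimates in (1). When non-negative costs are minimized, only the lower estimates matter. These turn out to be just as expensive on their own.

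**Theorem 6.** *Let $|I|\ge3$, and let $J$ be a set of common partners of all $i\in I$. Let $R$ be a $p$-spread random $r$-element subset of $J$. Suppose that, for each $i\in I$, each outcome of $R$ equals $S\cap J$ for some $S\in X_i$. If $y_{ij}\ge0$ and $y_{ij}\ge x_i+x_j-1$ hold on $L$ for all $i\in I$ and $j\in J$, then $m\ge|I|\lceil r/\theta\rceil$.*

*Proof.* Fix a light outcome $R$ and solutions $S_i\in X_i$ with $S_i\cap J=R$. Let $\Sigma_i'$ consist of the slacks that are positive at $S_i$ and force both $i$ and some element of $R$. A member of $\Sigma'_i$ vanishes at $S_h$ for all $h\in I\setminus\{i\}$. In particular, the sets $\Sigma_i'$ are disjoint. Denote their union by $\Sigma'$.

Let $i\in I$ and $j\in R$. The function $y_{ij}$ vanishes at all $S_h$ with $h\neq i$, and $y_{ij}-x_i-x_j+1$ vanishes at all $S_h$. Let $u_{ij}$ and $v'_{ij}$ be certificates of these two functions. Then
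$$\varphi_{ij}=\sum_\tau u_{ij}(\tau)\tau-x_i-\sum_\tau v'_{ij}(\tau)\tau+(1-x_j)$$
is a relation. Each slack occurring in it vanishes at all $S_h$ with $h\ne i$. Since $|I|\ge3$, it shares a zero with each member of $\Sigma'$ and is not opposite to it.

The slack $1-x_j$ and the slacks used by $v'_{ij}$ vanish at all $S_h$, so they are not in $\Sigma'$. Neither is $x_i$, which forces no element of $J$ because $p<1$. Hence $\varphi_{ij}[\Sigma']$ equals $u_{ij}$ on $\Sigma'_i$ and is zero elsewhere. This vector is non-zero, because $y_{ij}(S_i)=1$ and every slack used by $u_{ij}$ forces $i$ and $j$.

Now fix $i$, and let the $r$ vectors $\varphi_{ij}[\Sigma']$ span a space of dimension $\delta$. The projection of this space onto some $\delta$ coordinates is injective, so each of the vectors is non-zero in one of these coordinates. As $R$ is light, each coordinate is non-zero in at most $\theta$ of the vectors. Thus $r\le\delta\theta$. The spaces for different $i$ have disjoint supports, so their dimensions add up. ∎

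## 3 Compact Linearization with Split Variables

Compact linearization is strong for assignment constraints. Our construction therefore creates such constraints where the problem has none. It splits each variable into pieces and distributes the pieces over several buckets. Each bucket acts as a scaled assignment constraint, to which the multiplication of Liberti and Mallach is applied.

In this section, the equations in (2) are arbitrary, all products are modeled, and every solution has at most $s\ge1$ elements. Let $V_1,\dots,V_B\subseteq[n]$ be sets, called *buckets*, and let $t$ and $\Delta$ be positive integers. A *state* of a bucket is a subset of it with at most $t$ elements. Put $\omega=\lambda/\Delta$. We require the following.

**Condition 7.** *Each index lies in exactly $\Delta$ buckets.*

**Condition 8.** *For each $S\in X$, there are weights $\alpha(a,T)\ge0$ on the states $T$ of the buckets $V_a$, vanishing unless $T\subseteq S$, such that*
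$$\sum_T\alpha(a,T)=\omega\ \text{ for all } a,\qquad\qquad \sum_a\sum_{T\ni j}\alpha(a,T)=1\ \text{ for all } j\in S.$$

For every two buckets $V_a,V_b$, possibly equal, and all states $T$ of $V_a$ and $U$ of $V_b$, we introduce a variable $z(a,T,b,U)\ge0$. It stands for $\alpha(a,T)\alpha(b,U)$. The linearization equations are

$$\sum_{T}\sum_b\sum_{U\ni j}z(a,T,b,U)=\omega x_j\qquad\text{for all } a \text{ and } j, \tag{6}$$

$$\sum_{U}\sum_a\sum_{T\ni i}z(a,T,b,U)=\omega x_i\qquad\text{for all } b \text{ and } i, \tag{7}$$

$$\sum_{T}\sum_U z(a,T,b,U)=\omega^2\qquad\text{for all } a \text{ and } b. \tag{8}$$

For $i<j$, the product $x_ix_j$ is represented by
$$y_{ij}=\sum_{a,b}\sum_{T\ni i}\sum_{U\ni j}z(a,T,b,U).$$

**Theorem 9.** *If Conditions 7 and 8 are satisfied and each bucket has at most $M$ states, then there is a $\lambda$-tight linearization of size $O(n^2M^2)$ with $O(nB+s^2)$ constraints. For $\lambda=1$, $O(nB)$ constraints suffice.*

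*Proof.* We keep a linearly independent subsystem equivalent to the original equations. It has at most $n$ members. If $B>n$, the standard linearization proves the claim. So let $B\le n$, and add the $2nB+B^2=O(nB)$ equations (6)–(8). By Condition 8, each solution extends to a feasible point via $z(a,T,b,U)=\alpha(a,T)\alpha(b,U)$, and $y_{ij}=x_ix_j$ holds at this point.

To verify (3), take any feasible point and a pair $i<j$. Consider the variables $z(a,T,b,U)$ with $i\in V_a$ and $j\in V_b$. By Condition 7 and (8), they sum to $\Delta^2\omega^2=\lambda^2$. By (6), those with $j\in U$ sum to $\lambda x_j$. By (7), those with $i\in T$ sum to $\lambda x_i$. Those with both properties sum to $y_{ij}$. Consequently
$$0\le y_{ij}\le\lambda\min\{x_i,x_j\}\qquad\text{and}\qquad \lambda x_i+\lambda x_j-y_{ij}\le\lambda^2.$$
This gives $y_{ij}\ge\lambda\max\{0,x_i+x_j-\lambda\}$ and proves (3). For $\lambda=1$, it also shows that $y_{ij}=x_ix_j$ whenever $x$ is binary.

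For $\lambda>1$, this last property needs further constraints. Introduce variables $\hat y_{ij}=\hat y_{ji}\in[0,1]$ and, in the manner of Glover and Woolsey (1973), the aggregated inequalities
$$\sum_{j\ne i}x_j-(n-1)(1-x_i)\ \le\ \sum_{j\ne i}\hat y_{ij}\ \le\ (n-1)x_i\qquad\text{for all } i.$$
For binary $x$, the right inequalities give $\hat y_{ij}=0$ unless $x_i=x_j=1$. The left ones then give $\hat y_{ij}=1$ for the remaining pairs. Next, label the pairs by distinct positive integers $\nu_{ij}\le n^2$, and add
$$\sum_{i<j}\nu_{ij}^{\,h}\,(y_{ij}-\hat y_{ij})=0\qquad\text{for } 0\le h<\tbinom s2. \tag{9}$$
All new constraints hold when $y_{ij}=\hat y_{ij}=x_ix_j$. Conversely, if $x$ is a solution $S$, then $y-\hat y$ vanishes outside the at most $\binom s2$ pairs contained in $S$. The corresponding columns of the Vandermonde system (9) are linearly independent, so $y=\hat y$. ∎

A bucket has at most $2n^t$ states, so the size in Theorem 9 is at most $n^{2t+3}$ for large $n$. Given $N\ge n^5$, we may thus use
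$$t=\left\lfloor\frac{\log_nN-3}{2}\right\rfloor\ \ge\ \frac{\log_nN}{7}. \tag{10}$$

It remains to find buckets. Random ones work for all systems of equations at once. For $t=1$, the first half of the next proof is the usual existence argument for lossless expanders (see Capalbo et al. 2002 for these graphs).

**Lemma 10.** *Let $\lambda>1$, $\eta=1-1/\lambda$ and $t\ge1$. Then Conditions 7 and 8 can be satisfied with*
$$\Delta=\left\lceil\frac{\ln(4n)}{\eta}\right\rceil,\qquad B=\Delta+\left\lceil\frac{e^2s\Delta}{\eta\lambda t}\right\rceil.$$

*Proof.* Independently, let each index choose $\Delta$ distinct buckets uniformly at random, one after another. We show that, with probability at least $2/3$,
$$\sum_a\min\{t,|W\cap V_a|\}\ \ge\ \frac{\Delta|W|}{\lambda}\qquad\text{for all } W\subseteq[n] \text{ with } |W|\le s. \tag{11}$$

Fix $W$ with $1\le k=|W|\le s$, and reveal its $k\Delta$ choices in order. Call a choice *useful* if its bucket was hit by fewer than $t$ of the earlier ones. The left side of (11) counts the useful choices. Call a choice *unlucky* if it is not useful although fewer than $k\Delta/\lambda$ useful choices precede it. In that situation, fewer than $s\Delta/(\lambda t)$ buckets have been hit $t$ times. So, whatever the earlier choices were, a choice is unlucky with probability at most
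$$\frac{s\Delta}{\lambda t(B-\Delta)}\le\frac{\eta}{e^2}.$$
If $W$ violates (11), then at least $h=\lceil\eta k\Delta\rceil$ choices are unlucky. This has probability at most
$$\binom{k\Delta}{h}\Big(\frac{\eta}{e^2}\Big)^h\le\Big(\frac{ek\Delta}{h}\cdot\frac{\eta}{e^2}\Big)^h\le e^{-h}\le(4n)^{-k}.$$
The sum over all $W$ is at most $\sum_{k\ge1}4^{-k}=1/3$.

Now fix buckets satisfying (11), and let $S\in X$. Form a network with an arc of capacity $1$ from the source to each $j\in S$, an arc of capacity $\omega$ from $j$ to each bucket containing it, and an arc of capacity $t\omega$ from each bucket to the sink. A cut whose source side meets $S$ in $W$ has capacity at least
$$|S\setminus W|+\omega\sum_a\min\{t,|W\cap V_a|\}\ \ge\ |S|.$$
Hence some flow sends one unit through every $j\in S$.

After division by $\omega$, the flows entering a bucket $V_a$ form a vector in $[0,1]^{S\cap V_a}$ whose entries sum to at most $t$. Such a vector is a convex combination of incidence vectors of subsets of $S\cap V_a$ with at most $t$ elements. The coefficients of this combination, multiplied by $\omega$, are the required weights $\alpha(a,T)$. ∎

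**Theorem 11.** *Fix $\varepsilon>0$. If all solutions have at most $s$ elements, then for all $\lambda\ge1+\varepsilon$ and $N\ge n^5$,*
$$m(\lambda,N)=O\Big(n\log n+s^2+\frac{ns\log^2n}{\lambda\log N}\Big).$$
*In particular, there is a $(1+\varepsilon)$-tight linearization of polynomial size with $O(ns\log n)$ constraints.*

*Proof.* Choose $t$ as in (10). Since $\eta\ge\varepsilon/(1+\varepsilon)$, Lemma 10 gives $B=O\big((1+s/(\lambda t))\log n\big)$. Now apply Theorem 9. ∎

The loss of $1+\varepsilon$ can be removed at the cost of a higher power of $s$. To this end, we combine several systems of buckets by the disjunctive technique of Balas (1998). The systems form a variant of a perfect hash family (Fredman and Komlós 1984).

**Theorem 12.** *If all solutions have at most $s$ elements, then for each integer $t\ge1$ there is a 1-tight linearization of size $n^{O(t)}$ with $O(ns^{2+1/t}\log n)$ constraints.*

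*Proof.* Let $B=\lceil s^{1+1/t}\rceil$. If $B>n$, use the standard linearization. Otherwise, assign each index independently and uniformly to one of $B$ buckets. For a fixed solution, the probability that some bucket receives more than $t$ of its elements is at most $\binom{s}{t+1}B^{-t}\le1/2$. There are at most $(n+1)^s$ solutions. By a union bound, there are thus $H=O(s\log n)$ partitions such that each solution has at most $t$ elements per bucket in at least one of them.

For the $h$-th partition, write down (6)–(8) with $\omega=1$ in separate variables $x^h$ and $z^h$, and replace the right side of (8) by a variable $\mu_h\ge0$. Add the original equations, $x=\sum_hx^h$ and $\sum_h\mu_h=1$, and put $y_{ij}=\sum_hy^h_{ij}$. This makes $O(HnB)$ constraints.

Each solution extends to a feasible point: choose a suitable partition $h$, put $\mu_h=1$, and set the variables of all other partitions to zero. At every feasible point, the summation in the proof of Theorem 9 gives
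$$0\le y_{ij}^h\le\min\{x_i^h,x_j^h\},\qquad y^h_{ij}\ge x_i^h+x_j^h-\mu_h.$$
Summing over $h$ yields (1). ∎

If the coefficients are positive and every variable occurs in some equation, one may take $s=\sum_k\lfloor b^k/\min_{i\in A_k}a_i^k\rfloor$. When $P$ is sparse, both theorems can instead be applied separately to each pair of equations linked by a product. Then only the variables and right-hand sides of these two equations enter the bounds.

## 4 Applications

We now combine the two preceding sections. Unless stated otherwise, $P$ contains all pairs.

### 4.1 Quadratic Assignment Problem

Here the $n=q^2$ variables are the cells of a $q\times q$ matrix, and $X$ is the set of permutation matrices. Liberti (2007) identified the compact linearization of this problem with that of Frieze and Yadegar (1983). It has $\Theta(q^3)$ equations and size $O(q^4)$, and it is 1-tight by Theorem 4 of Mallach (2017).

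**Theorem 13.** *For the quadratic assignment problem, all $\lambda\ge1$ and all $N\ge q^{10}$,*
$$m(\lambda,N)=\Theta\Big(q^2+\frac{q^3\log q}{\lambda\log N}\Big).$$
*Moreover, $\Omega(q^3\log q/\log N)$ constraints are needed by every linearization of size at most $N$ that implies just the inequalities $y_{ij}\ge0$ and $y_{ij}\ge x_i+x_j-1$.*

*Proof.* Let $h=\lfloor q/3\rfloor$ and $r=q-2h$. Let $I$ be the upper left $h\times h$ block and $J$ the lower right $r\times r$ block.

The upper left $2h\times2h$ block has a permutation that avoids $I$, namely one using its two off-diagonal $h\times h$ blocks. Given a cell $(a,b)\in I$, this permutation contains cells $(a,b')$ and $(a',b)$ with $a',b'>h$. Exchanging them for $(a,b)$ and $(a',b')$ gives a permutation that meets $I$ exactly in $(a,b)$. Each of these permutations can be completed by an arbitrary permutation $R$ of the block $J$.

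If $R$ is uniformly random, it contains $k\le r$ given cells with probability at most
$$\frac{(r-k)!}{r!}\le(r!)^{-k/r}\le(e/r)^k.$$
Hence Theorems 5 and 6 apply with $J_i=J$, $r_i=r$ and $p=e/r$. They give $m\ge h^2\lceil r/(\lambda\theta)\rceil$ and $m\ge h^2\lceil r/\theta\rceil$, respectively, where $\theta=O(\log N/\log q)$. This proves both lower bounds.

For the upper bound, choose $t$ as in (10). Partition the rows into $B=\lceil q/(\lfloor\lambda\rfloor t)\rceil$ groups of at most $\lfloor\lambda\rfloor t$ rows, and let the cells of each group form a bucket. Then $\Delta=1$ and $\omega=\lambda$. The part of a solution within a bucket splits into at most $\lfloor\lambda\rfloor$ non-empty states. Give each of them weight one, and give the remaining weight to the empty state. This establishes Condition 8. Since $s^2=n=q^2$, Theorem 9 yields $O(q^2+q^3/(\lambda t))$ constraints. ∎

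So, at polynomial size, the number of equations of Frieze and Yadegar cannot be reduced by more than a constant factor. A 1-tight linearization with $q^{3-\varepsilon}$ constraints has size $\exp(\Omega(q^\varepsilon\log q))$.

The second statement of the theorem also has a consequence for objective values. Suppose that a linearization contains the assignment equations and attains at least the standard bound for all non-negative costs. The functions $y_{ij}$ and $y_{ij}+(1-x_i)+(1-x_j)$ can be written with non-negative costs, since $1-x_i$ is the sum of the other variables in the row of $x_i$. Their standard bounds are at least $0$ and $1$, so the two lower estimates are implied. At polynomial size, even this modest quality of bound requires $\Omega(q^3)$ constraints.

### 4.2 A Single Cardinality Equation

Now let $X$ be given by $\sum_ix_i=s$, as in the densest subgraph and maximum diversity problems. For polynomial size, constant $\lambda$ and $s\le n^{1-\gamma}$, Theorem 5 gives $\Omega(ns)$ constraints, whereas Theorem 11 uses $O(ns\log n)$. We show that the logarithm is necessary. The proof applies to the certificates a volume argument of Danzer and Grünbaum (1962), in the form with bounded overlap due to Naszódi et al. (2023).

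**Theorem 14.** *Fix $\varepsilon,\gamma>0$. There is a constant $C_0$ such that the following holds. Let $s\le n^{1-\gamma}$, $\lambda\ge1$ and $N\ge n^5$, and suppose that $\lambda\log_nN\le s/C_0$. Then*
$$m(\lambda,N)=\Omega\Big(\frac{ns\log^2n}{\lambda\log N}\Big).$$
*This bound is tight if, in addition, $\lambda\ge1+\varepsilon$ and $\lambda\log_nN\le n/s$.*

The last inequality holds automatically for $s\le\sqrt n$. It also holds for constant $\lambda$ and polynomial $N$.

*Proof.* Let $I$ consist of $\lfloor n/2\rfloor$ indices, and let $J_i=[n]\setminus I$ for all $i\in I$. Condition 1 holds since $s\le n/2$. Put $p=\sqrt{s/n}$, so that $\theta=O(\log_nN)$. If $C_0$ is large enough, then
$$\kappa:=\frac{2\lambda\theta}{s-1}\le\frac12.$$
Fix $i\in I$, and let $Q$ be the convex hull of the vectors $w_{ij}$, $j\in J_i$. Consider its shrunken copies
$$Q_j=\kappa w_{ij}+(1-\kappa)Q\ \subseteq\ Q.$$

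We claim that each point lies in fewer than $\sqrt{ns}$ of these copies. Suppose that $\zeta\in Q_j$ for all $j$ in a set $J$ with $|J|\ge\sqrt{ns}$. Since all points of $Q$ are non-negative, $\xi=\zeta/\kappa$ satisfies $\xi\ge w_{ij}$ for all $j\in J$. It is a non-negative combination of the vectors $w_{ij}$, $j\in J_i$, with total weight $1/\kappa$. Let $S$ consist of $i$ and a uniformly random $(s-1)$-element subset of $J$. Then $S\in X_i$, and $S\cap J$ is $p$-spread because $s/|J|\le p$. Lemma 4 gives $s-1\le\lambda\theta/\kappa=(s-1)/2$, a contradiction.

Let $k\le\delta_i$ be the dimension of $Q$. Comparing $k$-dimensional volumes, or counting points if $k=0$, we obtain
$$\frac n2(1-\kappa)^k\le\sqrt{ns}.$$
As $1-\kappa\ge e^{-2\kappa}$, this implies
$$\delta_i\ \ge\ \frac{\ln(n/(4s))}{4\kappa}\ =\ \frac{(s-1)\ln(n/(4s))}{8\lambda\theta}.$$
Lemma 3 now gives the lower bound. Under the additional assumptions, the last term in Theorem 11 dominates the other two, which proves tightness. ∎

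For $s=1$ and $s=2$, the compact linearization is 1-tight with $O(n)$ equations and one variable per product (Mallach 2017). The next theorem shows that this ends at $s=3$. It also explains why Sect. 3 represents products by sums of variables: for $s=3$, Theorem 12 needs only $O(n\log n)$ constraints.

**Theorem 15.** *Let $3\le s\le n/2$. A 1-tight linearization in which each $y_{ij}$ is itself a variable has at least $\lfloor n^2/4\rfloor$ constraints, whatever its size.*

*Proof.* We may assume that each $y_{ij}$ has lower bound zero, so that it is a slack. Choose $I$ and $J_i$ as in the previous proof, and take the unit vector at $y_{ij}$ as the certificate $u_{ij}$. Then $y_{ij}\in\Sigma_i$ and $w_{ij}(y_{ij})\ge1$.

For distinct $j,j'\in J_i$, some $S\in X_i$ contains both. We have $\sum_{\sigma\in\Sigma_i} w_{ij}(\sigma)\sigma(S)\le1$, and the slack $y_{ij}$ alone contributes at least one. Hence $w_{ij}(y_{ij'})=0$. The vectors $w_{ij}$, $j\in J_i$, are thus linearly independent, and Lemma 3 gives $m\ge\lfloor n/2\rfloor\lceil n/2\rceil$. ∎

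### 4.3 Disjoint Assignment Constraints and Unconstrained Problems

Suppose that the sets $A_k$ partition $[n]$, that each has at least two elements, and that the equations are $\sum_{i\in A_k}x_i=1$. Products within one $A_k$ vanish, so let $P$ be an arbitrary set of pairs joining different sets. Let $\rho$ be the number of pairs $(i,k)$ such that $i$ has a partner in $A_k$. This is the number of multiplications of an equation by a variable that the products directly call for.

**Theorem 16.** *For every such $P$, there is a 1-tight linearization of size $O(n^2)$ with at most $|K|+2\rho$ constraints. Every $\lambda$-tight linearization of size at most $N$ has at least $\rho/(16\lambda\lceil\log_2(4N)\rceil)$ constraints.*

*Proof.* For the upper bound, we apply compact linearization separately to each two sets $A_k,A_\ell$ joined by a product. Let $U\subseteq A_k$ and $W\subseteq A_\ell$ consist of the indices with a partner in the other set. Introduce a non-negative $(|U|+1)\times(|W|+1)$ matrix of variables. Require its row sums to be $x_i$ for $i\in U$ and $1-\sum_{i\in U}x_i$, and prescribe its column sums in the same way for $W$. The entries sum to one, so the entry $y_{ij}$ in row $i$ and column $j$ satisfies (1). Each solution extends to such a matrix. This takes $|U|+|W|+2\le2(|U|+|W|)$ equations, and the numbers $|U|+|W|$ add up to $\rho$.

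For the lower bound, color each set $A_k$ red or blue at random, and choose a random default element in it. Let $I$ consist of the non-default elements of the red sets. For $i\in I$, let $J_i$ contain one partner of $i$ from each blue set that has one. A pair $(i,k)$ counted by $\rho$ has $i\in I$ and $A_k$ blue with probability at least $1/8$. So we can fix a choice with $\sum_{i\in I}|J_i|\ge\rho/8$.

The default elements form a solution disjoint from $I$. For $i\in I$, take $i$ and the defaults of the other red sets. From each blue set meeting $J_i$, independently take its element of $J_i$ with probability $1/2$, and some other element otherwise. Complete the solution arbitrarily. This establishes Condition 2 with $p=1/2$ and $r_i=|J_i|/2$, and Theorem 5 gives the claim. ∎

The logarithmic factor between the two bounds cannot be avoided in general. This is shown by the unconstrained problem, which is equivalent to one with the assignment constraints $x_i+\bar x_i=1$.

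**Theorem 17.** *For $X=\{0,1\}^n$ and $N\ge n^5$, we have $m(1,N)=\Theta(n+n^2/\log N)$.*

*Proof.* Let $I$ consist of $\lfloor n/2\rfloor$ indices, and let $J_i=[n]\setminus I$. Adding a uniformly random subset of $J_i$ to $\{i\}$ establishes Condition 2 with $p=1/2$ and $r_i=n/4$. The empty set establishes Condition 1, so Theorem 5 gives the lower bound.

For the upper bound, partition $[n]$ into $\lceil n/t\rceil$ buckets with at most $t=\lfloor(\log_2N)/4\rfloor$ elements each. Every subset of a bucket is then a state, so Conditions 7 and 8 hold with $\Delta=\lambda=1$ and $M\le N^{1/4}$. Theorem 9 gives $O(n+n^2/t)$ constraints and size $O(n^2\sqrt N)$, which is at most $N$. ∎

## 5 Conclusion

For the quadratic assignment problem, the trade-off between the constraints, the size and the strength of a linearization is now known up to a constant factor. Saving a given factor in the number of constraints costs either the same factor in strength or the same factor in the logarithm of the size. At polynomial size and full strength, the compact linearization is optimal. For arbitrary equations, splitting the variables brings compact linearization within a factor $1+\varepsilon$ of the standard inequalities with $O(ns\log n)$ constraints, and a single cardinality equation already needs that many.

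One gap remains. For $\lambda=1$ and a cardinality equation with growing $s\le n^{1-\gamma}$, our bounds at polynomial size are $\Omega(ns\log n)$ and $O(ns^{2+\varepsilon}\log n)$, and we have not determined the exponent of $s$. Furthermore, the lower bounds concern linearizations that model the individual products, not reformulations tailored to one objective function. The buckets in Lemma 10 and Theorem 12 are obtained by random choice, and we have not tested the constructions computationally.
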